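\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand\bit[1]{\textit{\textbf{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}

\title{Condensation and Cluster Synchronization of\\ Globally Coupled Phase Oscillators under Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the averaged phase equations of $N$ identical oscillators that are coupled all-to-all and driven by a common white noise, for phase response curves (PRCs) whose derivative has bounded variation. The noise synchronizes the population unless the coupling is too repulsive, and we ask what happens beyond that threshold. For sinusoidal coupling and any non-sinusoidal PRC, we prove that the population condenses. For every $M\ge2$, it eventually consists of fewer than $M$ exponentially tight groups and one remainder whose time-averaged squared distances are $O(1/M)$, uniformly in $N$ and in the coupling strength. We then give a criterion under which the network converges almost surely, from all distinct initial phases, to exactly two or three synchronized clusters. For sinusoidal coupling, apart from countably many strengths, we verify it in the whole range beyond the threshold for PRCs with a first and a second harmonic, where we find all possible cluster sizes, and for a class of PRCs with a corner. For an arbitrary non-sinusoidal PRC of minimal period $2\pi$, we verify it when the coupling obeys an explicit upper bound or is sufficiently strong, depending on $N$.
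\end{abstract}

\noindent\textbf{Key words.} Common noise, cluster synchronization, phase response curve, repulsive coupling, Lyapunov exponent.

\section{Introduction}\label{sec:intro}

Oscillators that share a fluctuating environment tend to synchronize even when they do not interact~\cite{TT}. When they do interact, the coupling can cooperate with the environment or compete with it. Weak noise and weak coupling both act through the phase response curve (PRC), so one would like to predict the long-term state of the network from the PRC and the coupling function.

Aminzare and Srivastava~\cite{AS} derive It\^o phase equations for such networks and give sufficient conditions, in terms of PRCs, for complete synchronization. They list stochastic cluster synchronization, for heterogeneous networks, among their future directions. The cluster question already arises for identical oscillators. With all-to-all coupling, synchrony loses stability when the repulsion exceeds an explicit threshold~\cite{PGRP,GD}, and conditions for complete synchronization say nothing about the state that replaces it.

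Gil, Kuramoto and Mikhailov~\cite{GKM} observed in simulations that the population then breaks into a few synchronized clusters. Gong, Zheng, Toenjes and Pikovsky~\cite{GZTP} showed that this is impossible when both the coupling and the PRC are sinusoidal, because of the Watanabe--Strogatz constants of motion~\cite{WS,MMS}, and traced the observation to discretization error. They did find clusters in simulations of Van der Pol oscillators, and pointed to the higher harmonics of the PRC as one cause. A different kind of clustering occurs without coupling when the PRC has period $2\pi/k$~\cite{NAK,ES}; it is imposed by symmetry. To our knowledge, there has been no proof that the competition between common noise and repulsion produces clusters, nor a determination of their number.

The goal of this paper is to prove such results. There are three contributions.

First, we show that with sinusoidal coupling of any strength, \emph{every} departure of the PRC from a sinusoid makes the population condense, with bounds independent of its size (Theorem~\ref{thm:cond}). The mechanism is an exact identity: the Lyapunov exponents of any two coexisting clusters have a negative sum.

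Second, we reduce the global behavior of $N$ oscillators to that of two and three weighted oscillators. If these small systems pass a sign test, the network converges almost surely to two or three exact clusters (Theorem~\ref{thm:main}).

Third, we carry out the test. For sinusoidal coupling and a PRC with a first and a second harmonic, we obtain the full phase diagram away from the transition values. There is an explicit number $m_*<1/2$ such that, beyond the threshold, the network ends in two clusters whose fractions of the population both exceed $m_*$, or in three clusters whose fractions are all below $m_*$. Each such pattern occurs with positive probability (Proposition~\ref{prop:two}). We also treat a class of PRCs with a corner (Proposition~\ref{prop:corner}), and general PRCs at moderate and at strong coupling (Proposition~\ref{prop:any}). For a general PRC at intermediate coupling, we prove condensation but not the bound of three.

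All results concern the averaged phase equations, with all-to-all coupling and without noise on the edges. Section~\ref{sec:general} proves the two theorems. Section~\ref{sec:review} recalls how the equations arise from phase reduction. Section~\ref{sec:cases} treats the three classes of PRCs, and Section~\ref{sec:conc} concludes.

\section{Cluster synchronization in noisy networks}\label{sec:general}

For $N\ge2$ and $i=1,\dots,N$, consider the It\^o equations
\begin{equation}\label{eq:model}
d\theta_i=\underbrace{\frac1N\sum_{j=1}^N H(\theta_j-\theta_i)\,dt}_{\text{coupling}}
+\underbrace{\sum_{k\ge1}\sigma_k\big(\cos k\theta_i\,dW_k+\sin k\theta_i\,d\tilde W_k\big)}_{\text{common noise}},
\end{equation}
where $W_k,\tilde W_k$ are independent standard Wiener processes. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

\medskip\noindent\textbf{Common noise.} We always assume $0\le\sigma_k\le C/k^2$, and set
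\[
a=\sum_{k\ge1}k^2\sigma_k^2,\qquad \rho=\sum_{k\ge1}(k^2-1)\sigma_k^2,\qquad w(x)=\sum_{k\ge1}\sigma_k^2(1-\cos kx).
\]
The $\sigma_k$ are the amplitudes of the harmonics of the PRC (Section~\ref{sec:review}), so $\rho=0$ exactly when the PRC is sinusoidal.

\medskip\noindent\textbf{Coupling.} We write $H(x)=H_0+\sum_{k\ge1}H_k\sin(kx+\alpha_k)$ and always assume
\[
h:=\frac16\sum_{k\ge2}k(k^2-1)|H_k|<\infty .
\]
The number $h$ does not involve the first harmonic. It vanishes for \emph{sinusoidal} (Kuramoto--Sakaguchi) coupling $H(x)=K\sin(x+\alpha)$. We put
\[
\kappa=-H'(0),\qquad \Lambda=\kappa-\frac a2,\qquad u(\xi)=\frac1N\sum_jH(\theta_j-\xi),\qquad r_i=u'(\theta_i)-\frac a2 .
\]
Here $\kappa$ is the strength of the repulsion, and $r_i=\Lambda$ when all phases coincide.

Distances are measured by $d_{ij}=|\sin((\theta_j-\theta_i)/2)|$, which is half the chord length. With $U_k(\varphi)=\sin k\varphi/\sin\varphi$, define the continuous even function
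\[
G(x)=\frac a2-\frac{w(x)}{4\sin^2(x/2)}=\frac12\sum_{k\ge2}\sigma_k^2\big(k^2-U_k^2(x/2)\big).
\]

\begin{lemma}[\bit{Dynamics of a pair}]\label{lem:pair}
Two initially distinct phases never meet, and
\begin{equation}\label{eq:pair}
d\log d_{ij}=\psi_{ij}\,dt+d\M_{ij},\qquad \psi_{ij}=\frac{r_i+r_j}2+s_{ij},
\end{equation}
where $\M_{ij}$ is a martingale with $d\langle\M_{ij}\rangle\le a\,dt$. Here $s_{ij}=s(\theta_i,\theta_j)$ and $s(\xi,\eta)=G(\eta-\xi)+\D(\xi,\eta)$, with
\[
\D(\xi,\eta)=\frac12\cot\frac{\eta-\xi}2\,\big(u(\eta)-u(\xi)\big)-\frac{u'(\xi)+u'(\eta)}2 .
\]
Moreover,
\begin{gather}
\frac\rho4(1-\cos x)\le G(x)\le\min\Big\{\frac a2,\,C|x|\Big\},\label{eq:Gbound}\\
|\D(\xi,\eta)|\le h\big(1-\cos(\eta-\xi)\big),\qquad |\partial_\xi\partial_\eta\D|\le h.\label{eq:Dbound}
\end{gather}
\end{lemma}

\begin{proof}
The difference $\theta_j-\theta_i$ has drift $u(\theta_j)-u(\theta_i)$ and quadratic variation $2w(\theta_j-\theta_i)\,dt$. It\^o's formula gives \eqref{eq:pair} up to the first meeting time. Summing a geometric series,
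\begin{equation}\label{eq:chord}
\frac12\cot\frac{\eta-\xi}2\,\big(e^{\ii k\eta}-e^{\ii k\xi}\big)
=\ii\Big[\frac{e^{\ii k\xi}+e^{\ii k\eta}}2+\sum_{l=1}^{k-1}e^{\ii(l\xi+(k-l)\eta)}\Big].
\end{equation}
The coefficients of $dW_k$ and $d\tilde W_k$ in $d\M_{ij}$ are $\sigma_k$ times the real and imaginary parts of \eqref{eq:chord}, whose modulus is at most $k$. Hence $d\langle\M_{ij}\rangle\le a\,dt$. Since $\psi_{ij}$ is bounded as well, $\log d_{ij}$ stays finite.

Let $\varphi=(\eta-\xi)/2$. By \eqref{eq:chord}, the function $\D$ associated with $u(\xi)=e^{\ii k\xi}$ is
\[
\ii\sum_{l=1}^{k-1}\Big[e^{\ii(l\xi+(k-l)\eta)}-\frac{e^{\ii k\xi}+e^{\ii k\eta}}2\Big]
=2\ii\, e^{\ii k(\xi+\eta)/2}\sum_{l=1}^{k-1}\sin l\varphi\,\sin(k-l)\varphi .
\]
As $|\sin l\varphi|\le l|\sin\varphi|$ and $\sum_l l(k-l)=k(k^2-1)/6$, linearity gives \eqref{eq:Dbound}.

The upper bounds in \eqref{eq:Gbound} follow from
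\[
k^2-U_k^2(x/2)=2\sum_{l=1}^{k-1}(k-l)(1-\cos lx)\le\min\{k^2,k^4x^2\}
\]
and $\sum_k\min\{k^{-2},x^2\}\le C|x|$. For the lower bound it suffices to show
\begin{equation}\label{eq:U}
U_k^2(\varphi)\le1+(k^2-1)\cos^2\varphi .
\end{equation}
For even $k$, the bound $|\sin k\varphi|\le\frac k2|\sin2\varphi|$ gives the stronger estimate $|U_k|\le k|\cos\varphi|$. For odd $k$, the identity $U_k=\cos(k-1)\varphi+U_{k-1}\cos\varphi$ then gives $|U_k|\le\sin^2\varphi+k\cos^2\varphi$, and \eqref{eq:U} follows from Jensen's inequality.
\end{proof}

Thus the cyclic order is preserved. Label the oscillators so that $\theta_1\le\dots\le\theta_N\le\theta_{N+1}:=\theta_1+2\pi$, and let $x_i=\theta_{i+1}-\theta_i$ be the \emph{gaps}. The coefficients of \eqref{eq:model} are Lipschitz, and the law of the noise is rotation invariant. The vector of gaps $X_t$ is therefore a Feller process on the compact simplex $\X=\{x_i\ge0,\ \sum x_i=2\pi\}$. Distinct phases correspond to the interior of $\X$.

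\begin{definition}[\bit{Partitions and cluster exponents}]
A \emph{partition} $P$ is a nonempty set of gap indices, called \emph{cuts}. The cuts divide the oscillators into cyclically consecutive \emph{blocks}. A block $A$ has mass $m_A=|A|/N$ and length $\ell_A$, the sum of the gaps inside it. The closed face $\X_P$ is the set where all blocks have length zero. The open face $\X_P^\circ\subset\X_P$ is the set where, in addition, all cut gaps are positive. For an invariant probability measure $\mu$ on $\X_P^\circ$, the \emph{exponent} of $A$ is $\lambda_A(\mu)=\mu(r_i)$, $i\in A$.
\end{definition}

These are the evaporation exponents used in~\cite{GZTP,GD}. Each open face is invariant, so an invariant measure on $\X_P$ is a mixture of invariant measures on the open faces contained in $\X_P$. The functions $r_i,s_{ij},\psi_{ij}$ are continuous on $\X$, and $\psi_{ij}=r_i$ where $d_{ij}=0$.

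Let $\mu$ be invariant on $\X_P^\circ$, and take $i\in A$ and $j\in B$ in different blocks. In the stationary process, $T^{-1}\log d_{ij}(T)\to0$ in probability. By \eqref{eq:pair}, this forces $\mu(\psi_{ij})=0$. Writing $s_{AB}=s_{ij}$, we obtain the \emph{sum rule}
\begin{equation}\label{eq:sum}
\lambda_A(\mu)+\lambda_B(\mu)=-2\mu(s_{AB}).
\end{equation}
If $h<\rho/4$, the right side is negative by \eqref{eq:Gbound} and \eqref{eq:Dbound}. In every stationary state, at most one cluster then fails to contract. The next theorem is a pathwise and quantitative form of this fact.

\begin{theorem}[\bit{Condensation}]\label{thm:cond}
Assume $\nu:=\rho/4-h>0$, and let
\[
\Gamma=\sup_{0<x\le2\pi}\frac{2\pi}{x}\big(G(x)+h(1-\cos x)\big)<\infty .
\]
Fix an integer $M\ge2$ and distinct initial phases. Almost surely, for every sufficiently large $T$, the oscillators can be divided into fewer than $M$ groups and a remainder $\R$, which may depend on $T$, such that
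\begin{align*}
d_{ij}(T)&\le2e^{-\Gamma T/(2M)}&&\text{for $i,j$ in the same group},\\
\frac1T\int_0^T\big(1-\cos(\theta_i-\theta_j)\big)\,dt&\le\frac{3\Gamma}{\nu M}&&\text{for }i,j\in\R .
\end{align*}
The constants $\nu$ and $\Gamma$ depend neither on $N$ nor on the first harmonic of $H$. If $\Lambda>0$, there are $c_0,M_0>0$, independent of $N$, such that in addition $|\R|\le\max\{1,(1-c_0)N\}$ whenever $M\ge M_0$.
\end{theorem}

\begin{proof}
Let a bar denote the average over $[0,T]$, and put $b_i=-\bar r_i/2$. Since $\M_{ij}(T)/T\to0$ almost surely, \eqref{eq:pair} gives, for all $i\ne j$,
\begin{equation}\label{eq:avg}
T^{-1}\log d_{ij}(T)=\bar s_{ij}-b_i-b_j+o(1).
\end{equation}
Set $\R=\{i:b_i\le\Gamma/M\}$. The left side of \eqref{eq:avg} is nonpositive, so $\bar s_{ij}\le2\Gamma/M+o(1)$ for $i,j\in\R$. As $s_{ij}\ge\nu(1-\cos(\theta_i-\theta_j))$, the bound on the remainder follows.

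Among the other oscillators, choose a maximal set whose mutual distances at time $T$ exceed $e^{-\Gamma T/(2M)}$. Suppose it has at least $M$ elements. Take $M$ of them in cyclic order, and sum \eqref{eq:avg} over the $M$ consecutive pairs. The arcs between these pairs have total length $2\pi$ at all times, so the terms $s_{ij}$ add up to at most $\Gamma$. We obtain $-\Gamma/2\le\Gamma-2\Gamma+o(1)$, which is false for large $T$. The set therefore has fewer than $M$ elements. Assigning each oscillator outside $\R$ to the nearest of them gives the groups.

Finally, let $\Lambda>0$ and $|\R|\ge2$. By \eqref{eq:avg}, some $i\in\R$ has $\bar r_i\le o(1)$. Since $|r_i-\Lambda|\le\pi\|H''\|_\infty N^{-1}\sum_jd_{ij}$, the Cauchy--Schwarz inequality gives
\[
\Lambda\le\pi\|H''\|_\infty\Big(1-\frac{|\R|}N+\sqrt{\frac{3\Gamma}{2\nu M}}\Big)+o(1).
\]
Take $c_0=\Lambda/(2\pi\|H''\|_\infty)$ and $M_0>3\Gamma/(2\nu c_0^2)$.
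\end{proof}

\begin{remark}
If $\rho=h=0$, then $s\equiv0$, and by \eqref{eq:chord} the martingale $\M_{ij}$ also splits into a term for $i$ and a term for $j$. The cross-ratios $d_{ij}d_{kl}/(d_{ik}d_{jl})$ are then constant~\cite{WS,MMS}, so two separate clusters with at least two members each cannot form. This is the obstruction found in~\cite{GZTP}. The lower bound in \eqref{eq:Gbound} says that all higher harmonics of the noise break it in the same direction.
\end{remark}

Theorem~\ref{thm:cond} allows the groups to exchange members forever. We now look for convergence to a fixed set of clusters.

\begin{definition}[\bit{Stochastic cluster synchronization}]\label{def:conv}
A trajectory \emph{converges to the partition} $P$ if
\begin{enumerate}[label=(\alph*),nosep]
\item $\limsup_{t\to\infty}t^{-1}\log d_{ij}(t)<0$ for all $i\ne j$ in the same block, and
\item every weak limit point of $T^{-1}\int_0^T\delta_{X_t}\,dt$, as $T\to\infty$, is carried by $\X_P^\circ$.
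\end{enumerate}
\end{definition}

Condition (b) says that different blocks do not merge, so the number of clusters is exactly the number of blocks. From now on we assume
\begin{equation}\label{eq:nondeg}
\rho>0\qquad\text{and}\qquad\gcd\{k:\sigma_k>0\}=1 .
\end{equation}
In particular, $w>0$ on $(0,2\pi)$.

Suppose $\Lambda>0$, and consider a face with two blocks of masses $p$ and $1-p$. The gap from the first block to the second is a diffusion on $(0,2\pi)$ with generator $w\,\partial_x^2+\beta_p\,\partial_x$, where
\[
\beta_p(x)=p\big(H(-x)-H(0)\big)+(1-p)\big(H(0)-H(x)\big).
\]
Near $0$ we have $w=ax^2/2+O(x^3)$ and $\beta_p=\kappa x+O(x^2)$. The scale and speed densities are thus of orders $x^{-1-2\Lambda/a}$ and $x^{-1+2\Lambda/a}$, and the same holds at $2\pi$. So the gap is positive recurrent. Its unique invariant density, and the exponent of the block of mass $p$, are
\begin{equation}\label{eq:lambda}
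\pi_p(x)\propto\frac1{w(x)}\exp\int_\pi^x\frac{\beta_p}{w},\qquad
\lambda(p)=-\frac a2+p\kappa-(1-p)\int_0^{2\pi}H'\pi_p\,dx .
\end{equation}
The other block has exponent $\lambda(1-p)$.

\begin{definition}[\bit{Central and stable partitions}]
Let $\Lambda>0$. A partition with three blocks is \emph{central} if $\lambda(1-m_A)>0$ for each block $A$, that is, if merging any two blocks produces an unstable cluster. A partition $P$ that has two blocks, or is central, is \emph{stable} if $\lambda_A(\mu)<0$ for every block $A$ with $|A|\ge2$ and every invariant probability measure $\mu$ on $\X_P^\circ$.
\end{definition}

\begin{theorem}[\bit{Almost sure convergence to two or three clusters}]\label{thm:main}
Assume \eqref{eq:nondeg}, $\Lambda>0$, and that
\begin{enumerate}[label=(\roman*),nosep]
\item $\lambda(n/N)\ne0$ for $n=1,\dots,N-1$;
\item $\min\{\lambda(n/N),\lambda(1-n/N)\}<0$ for $n=1,\dots,N-1$;
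\item every central partition is stable.
\end{enumerate}
Then, from any distinct initial phases, the solution of \eqref{eq:model} converges almost surely to a stable partition, and hence to exactly two or three clusters. Every stable partition is the limit with positive probability.
\end{theorem}

Nothing is assumed about states with four or more clusters. The proof uses three lemmas. The first is a form of the average Lyapunov function method from persistence theory~\cite{Benaim,HN}.

\begin{lemma}\label{lem:avg}
Let $f\in C(\X)$ satisfy $\mu(f)<0$ for every invariant probability measure $\mu$ on $\X_P$. Let $dY=f(X_t)\,dt+d\M$, where $\M$ is a continuous martingale with $\M_0=0$ and $d\langle\M\rangle\le C\,dt$. For sufficiently small $\varepsilon_0\in(0,1)$, let $\tau$ be the first time at which some block has length at least $\varepsilon_0$. Then
\[
Y_t\le Y_0-ct+Y_*\qquad\text{for all finite }t\le\tau,
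\]
where $\PP(Y_*>v)\le C/v$ for $v\ge1$. The constants do not depend on the initial state.
\end{lemma}

\begin{proof}
Let $P_t$ be the transition semigroup and $f_T=T^{-1}\int_0^TP_tf\,dt$. For some $T$ we have $f_T<0$ on $\X_P$. Otherwise a weak limit of time-averaged laws would be an invariant measure on $\X_P$ with $\mu(f)\ge0$. By continuity, $f_T\le-2c$ wherever all blocks are shorter than a small $\varepsilon_0$.

The generator maps the bounded function $\chi=\int_0^T(1-t/T)P_tf\,dt$ to $f_T-f$. Therefore
\[
Y_t-Y_0=\int_0^tf_T(X_{t'})\,dt'+\chi(X_0)-\chi(X_t)+\M'_t ,
\]
where $\M'$ is the sum of $\M$ and a martingale with bounded increments over unit time intervals. In particular $\E(\M'_t)^2\le C(1+t)$. Put $Y_*=2\|\chi\|_\infty+\sup_t(\M'_t-ct)$. Doob's inequality on $[0,v]$ and on the intervals $[2^jv,2^{j+1}v]$, $j\ge0$, gives the tail bound.
\end{proof}

Let $O_\varepsilon(P)\subset\X$ be the set where all cut gaps of $P$ exceed $1$ and all other gaps are less than $\varepsilon$.

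\begin{lemma}\label{lem:steer}
Assume \eqref{eq:nondeg}, let $P$ have at most three cuts, and let $\delta,\varepsilon>0$. The probability of reaching $O_\varepsilon(P)$ is bounded away from zero on the set of states whose cut gaps are all at least $\delta$.
\end{lemma}

\begin{proof}
The vector fields $e_k=e^{\ii k\theta}\partial_\theta$ satisfy $[e_j,e_k]=\ii(k-j)e_{j+k}$. Consider the set of $k\ge1$ for which $e_{\pm k}$ lie in the complexified Lie algebra generated by the noise fields. It is closed under sums and positive differences of distinct elements. By \eqref{eq:nondeg} it contains $1$, then $2$, and then every $k$. The algebra thus contains all trigonometric polynomials, and these take arbitrary values at finitely many distinct points.

By the Chow--Rashevskii theorem, finite compositions of the flows of the noise fields act transitively on each open face. The open face containing the initial state meets $O_\varepsilon(P)$, so some composition takes that state into $O_\varepsilon(P)$.

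Add to the corresponding Wiener processes a deterministic drift that runs through this composition in time $t_0$. As $t_0\to0$, the state at time $t_0$ converges in probability to the image of the initial state under the composition, by Gronwall's inequality. By Girsanov's theorem, the original process reaches $O_\varepsilon(P)$ with positive probability. The probability of reaching a relatively open set is lower semicontinuous in the initial state, and the set of initial states under consideration is compact.
\end{proof}

Let $\ell=2\pi-\max_ix_i$ be the length of the shortest arc containing all the phases. The last lemma shows that the population leaves synchrony with bounded distortion, however close to synchrony it starts.

\begin{lemma}\label{lem:escape}
Let $\Lambda>0$. There are $\ell_0\in(0,1)$ and $C$ with the following property. If the initial phases are distinct and $\ell(0)<\ell_0$, then the first time $\tau_0$ at which $\ell=\ell_0$ is almost surely finite, and every gap $x_i$ other than the largest satisfies
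\[
\E\Big|\log\frac{x_i(\tau_0)}{\ell(\tau_0)}-\log\frac{x_i(0)}{\ell(0)}\Big|\le C .
\]
\end{lemma}

\begin{proof}
Before $\tau_0$, the index of the largest gap does not change, so $\ell$ is the phase difference of a fixed pair. By Lemma~\ref{lem:pair}, all the drifts $\psi_{jl}$ equal $\Lambda+O(\ell)$. For small $\ell_0$, the process $\log\sin(\ell/2)$ therefore has drift at least $\Lambda/2$, and $\tau_0<\infty$. The drift of $\ell$ itself is $\kappa\ell+O(\ell^2)\ge\kappa\ell/2$. Optional stopping gives
\begin{equation}\label{eq:intl}
\E\int_0^{\tau_0}\ell\,dt\le2\ell_0/\kappa .
\end{equation}
The process $\log\sin(x_i/2)-\log\sin(\ell/2)$ has drift $O(\ell)$. The bracket in \eqref{eq:chord} is $k$ times an average of $e^{\ii k\theta}$ over points between $\xi$ and $\eta$. Hence the quadratic variation of this process grows at rate at most
\[
\sum_k\sigma_k^2k^2\min\{4,k^2\ell^2\}\le C\ell .
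\]
The claim follows from \eqref{eq:intl} and the It\^o isometry.
\end{proof}

\noindent\bit{Proof of Theorem~\ref{thm:main}.}
We show that the probability of converging to a stable partition is bounded below, uniformly over all distinct initial phases. The difficulty is that gaps can be arbitrarily small, and the noise alone cannot reopen them with uniform probability. Instead, we use the instability of a cluster to reopen one of its gaps, and show that at most $N$ such reopenings are needed.

\medskip\noindent\textbf{Step 1. Keeping contracting blocks together.}
Let $P$ have two blocks or be central. Choose one oscillator from each block. Let $S\le0$ be the sum of $\log d_{jl}$ over pairs of chosen oscillators, and let $\Psi$ be its drift.

If $\mu$ is invariant on $\X_P^\circ$, then $\mu(\Psi)=0$, as shown before \eqref{eq:sum}. On a smaller open face of $\X_P$, two or more blocks coincide. There $\mu(\Psi)$ is either $\Lambda$, $3\Lambda$, or one of the positive numbers $\lambda(1-m_A)$ of a central partition. Hence
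\begin{equation}\label{eq:bdry}
\mu(\Psi)\ge c\,\mu(\X_P\setminus\X_P^\circ)\qquad\text{for every invariant $\mu$ on }\X_P .
\end{equation}

Call a block $B$ \emph{contracting} if $\lambda_B(\mu)<0$ for all invariant $\mu$ on $\X_P^\circ$. For a gap $x_i$ inside such a block, set $Y^i=\log d_{i,i+1}-LS$. If the constant $L\ge1$ is large, then by \eqref{eq:bdry} the drift $\psi_{i,i+1}-L\Psi$ has negative mean under every invariant measure on $\X_P$. So Lemma~\ref{lem:avg} applies to each $Y^i$.

For an interior initial state in $O_\varepsilon(P)$, we have $Y^i_0\le\log\varepsilon+C$. With probability at least $1/2$, all the variables $Y^i_*$ are below a fixed constant. On that event, every contracting block satisfies
\begin{equation}\label{eq:contract}
\ell_B(t)\le C\varepsilon\,e^{-ct}e^{S(t)}\qquad\text{for }t\le\tau ,
\end{equation}
where $c$ and $C$ do not depend on $\varepsilon$.

\medskip\noindent\textbf{Step 2. Stable partitions trap the network.}
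Let $P$ be stable, and take $\varepsilon$ so small that $C\varepsilon<\varepsilon_0$. Every block is contracting or a singleton. On the event \eqref{eq:contract}, therefore, $\tau=\infty$ and Definition~\ref{def:conv}(a) holds.

Almost surely, every limit point $\mu$ of the occupation measures of a Feller process on a compact space is invariant~\cite{Benaim}. On our event it is carried by $\X_P$. Also, $\mu(\Psi)$ is a limit point of $S(T)/T\le0$. By \eqref{eq:bdry}, $\mu$ is carried by $\X_P^\circ$. Thus the network converges to $P$ with probability at least $1/2$ from every interior state of $O_\varepsilon(P)$.

\medskip\noindent\textbf{Step 3. Opening an unstable block.}
Let $P=(A,B)$ be a two-block partition that is not stable. By (i) and (ii), we may label its blocks so that $|A|\ge2$ and $\lambda(m_A)>0>\lambda(m_B)$. We call $A$ its unstable block. We claim that there are $\varepsilon,\delta>0$ with the following property. From every interior state of $O_\varepsilon(P)$, with probability at least $1/4$, the process reaches a state in which both cut gaps and some gap inside $A$ are at least $\delta$.

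Apply Step 1 to $B$. Also apply Lemma~\ref{lem:avg}, with the same small $\varepsilon_0$, to $-\log d_{jl}$, where $j$ and $l$ are the two ends of $A$. This is allowed because the drift has mean $-\lambda(m_A)$ on $\X_P^\circ$ and equals $-\Lambda$ at the two vertices of $\X_P$. Since $-\log d_{jl}\ge0$, we get $\tau<\infty$ almost surely. On the event \eqref{eq:contract}, for small $\varepsilon$, we must have $\ell_A(\tau)=\varepsilon_0$.

Let $y\le\pi$ be the smaller cut gap. Initially $\ell_A<\varepsilon_0y/4$, if $\varepsilon$ is small. So, on the same event, there is a first time $\tau_1\le\tau$ at which $\ell_A=\varepsilon_0y/4$. At that time \eqref{eq:contract} gives
\[
\ell_B\le C\varepsilon(\ell_A+y+\ell_B),
\]
and hence $\ell_B\le y$ for small $\varepsilon$. It follows that $\ell\le\ell_A+y+\ell_B\le3y$. Thus, with probability at least $1/2$, both cut gaps and the largest gap inside $A$ are at least $\varepsilon_0\ell/(12N)$ at time $\tau_1$.

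If $\ell(\tau_1)\ge\ell_0$, we are done. Otherwise we restart at $\tau_1$ and use Lemma~\ref{lem:escape} with Markov's inequality. With conditional probability at least $1/2$, the length $\ell$ reaches $\ell_0$ with each of the three gaps still at least a fixed multiple of $\ell$. This proves the claim.

\medskip\noindent\textbf{Step 4. Descent to a stable partition.}
Let $\mathcal E$ be the event of convergence to some stable partition, and let $q(x)=\PP_x(\mathcal E)$. This event is invariant under time shifts. Call a partition \emph{good} if, for every $\delta>0$, the function $q$ is bounded away from zero on the interior states whose cut gaps are at least $\delta$. Stable partitions are good, by Lemma~\ref{lem:steer}, Step 2 and the strong Markov property.

We show that the remaining two-block partitions $(A,B)$ are good, by induction on the size of the unstable block $A$. By Lemma~\ref{lem:steer} and Step 3, it suffices to show that each partition $(A',A'',B)$ obtained by cutting $A$ is good. If it is central, it is stable by (iii). If it is not central, then by (i) and $\lambda(m_A)>0$, one of the two pieces, say $A'$, has $\lambda(1-m_{A'})<0$. The partition $(A',A''\cup B)$ is then either stable or has the smaller unstable block $A'$. In both cases it is good, and therefore so is its refinement $(A',A'',B)$.

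By Lemma~\ref{lem:escape}, every interior trajectory reaches $\{\ell\ge\ell_0\}$. There, at least two gaps are no smaller than $\ell_0/N$. As there are finitely many partitions, $\inf q>0$ on the interior of $\X$. By L\'evy's zero--one law, $q(X_t)\to\mathbf 1_{\mathcal E}$ almost surely, so $\PP(\mathcal E)=1$. The last assertion of the theorem follows from Lemma~\ref{lem:steer} and Step 2. \qed

\begin{remark}\label{rem:sync}
If \eqref{eq:nondeg} holds and $\Lambda<0$, apply Lemma~\ref{lem:steer} and Steps 1 and 2 with a single cut at the largest gap and $S=0$. The zero--one law then gives almost sure complete synchronization. So $\Lambda=0$ is the transition from one cluster to several.
\end{remark}

\section{Phase reduction and averaging: A short review}\label{sec:review}

This section only interprets the coefficients of \eqref{eq:model}; no proof depends on it. Consider
\[
dy_i=F(y_i)\,dt+\frac\epsilon N\sum_jI(y_j,y_i)\,dt+\sqrt\epsilon\,Q(y_i)\,dW,\qquad y_i\in\mathbb R^m,
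\]
where $\dot y=F(y)$ has a stable limit cycle $\gamma$ of frequency $\omega$, and $W$ is a common vector Wiener process. Let $\boldsymbol Z$ and $\boldsymbol H$ be the first- and second-order PRCs. Then $V=Q(\gamma)^\top\boldsymbol Z$ is the response of the phase to the noise, and it is the function that we call \emph{the PRC}. The reduction of~\cite{AS} reads
\[
d\theta_i=\Big(\omega+\frac\epsilon2\mathrm{tr}[Q^\top\boldsymbol HQ](\theta_i)+\frac\epsilon N\sum_j\boldsymbol Z(\theta_i)^\top I(\gamma(\theta_j),\gamma(\theta_i))\Big)dt+\sqrt\epsilon\,V(\theta_i)^\top dW .
\]
We keep the noise in vector form. Replacing it by a scalar noise of amplitude $|V|$ would change the correlations between oscillators.

Let $\langle\cdot\rangle$ denote the mean over one period. Averaging in the rotating frame, on the time scale $1/\epsilon$~\cite{FW,NAK}, gives the coupling function and the noise covariance
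\[
H(x)=\big\langle\boldsymbol Z^\top I(\gamma(\cdot+x),\gamma)\big\rangle,\qquad
\big\langle V(\cdot+\theta_i)^\top V(\cdot+\theta_j)\big\rangle=\sum_{k\ge0}\sigma_k^2\cos k(\theta_i-\theta_j),
\]
where $\sigma_k^2=2|\hat V_k|^2$ for $k\ge1$. The second-order PRC and the mode $k=0$ only rotate all phases together. Removing this rotation gives \eqref{eq:model}, with
\[
a=\langle|V'|^2\rangle,\qquad \rho=\langle|V'|^2\rangle-\big\langle|V-\langle V\rangle|^2\big\rangle .
\]
Thus $\rho$ is the deficit in Wirtinger's inequality for $V$. The bound $\sigma_k\le C/k^2$ holds if $V$ is Lipschitz and $V'$ has bounded variation. Condition \eqref{eq:nondeg} says that $V$ is non-sinusoidal and has minimal period $2\pi$.

\section{Cluster synchronization of the phase reduced equations}\label{sec:cases}

We now check the conditions of Theorem~\ref{thm:main} in three cases: a PRC with two harmonics, a PRC with a corner, and a general PRC. Throughout this section, \eqref{eq:nondeg} holds and $\Lambda>0$.

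We begin with identities for sinusoidal coupling $H(x)=K\sin(x+\alpha)$, for which $s_{ij}=G(\theta_j-\theta_i)$ and $\kappa=-K\cos\alpha>0$. Put
\[
J=K^2/\kappa,\qquad z=\frac1N\sum_je^{\ii\theta_j}.
\]

\begin{lemma}[\bit{Sinusoidal coupling}]\label{lem:KS}
Let $\mu$ be an invariant probability measure on $\X_P^\circ$, and let $D_{AB}=\mu(1-\cos(\theta_B-\theta_A))$. There is a constant $c_\mu$, equal to $\Lambda$ when $\sin\alpha=0$, such that
\begin{equation}\label{eq:KS}
\lambda_A=c_\mu-J\sum_Bm_BD_{AB}\quad\text{for every block }A,\qquad
\kappa\,\mu(|z|^2)=\frac a2+\sum_Am_A\lambda_A .
\end{equation}
Condition (ii) of Theorem~\ref{thm:main} holds. For fixed $\alpha$ and $(\sigma_k)$, condition (i) holds for all but countably many $K$.
\end{lemma}

\begin{proof}
The gaps are bounded, so their drifts have mean zero. Hence $\Omega=\mu(u(\theta_A))$ does not depend on $A$. Let $\zeta_A=\sum_Bm_B\,\mu(e^{\ii(\theta_B-\theta_A)})$. By the definitions of $u$ and $\lambda_A$,
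\[
Ke^{\ii\alpha}\zeta_A=-(\lambda_A+a/2)+\ii\Omega .
\]
Multiplying by $e^{-\ii\alpha}$ and taking real parts gives the first identity, because $\operatorname{Re}\zeta_A=1-\sum_Bm_BD_{AB}$. The second follows from $\sum_Am_A\zeta_A=\mu(|z|^2)$.

For two blocks, \eqref{eq:sum} and \eqref{eq:KS} give
\begin{equation}\label{eq:two}
\lambda(p)=J\Big(p-\frac12\Big)\pi_p(1-\cos)-\pi_p(G).
\end{equation}
This is negative for $p\le1/2$, which proves (ii). Now let $p>1/2$. Then $|z|\ge2p-1$, so the second identity in \eqref{eq:KS} shows that $\lambda(p)>0$ for large $\kappa$. The integrals in \eqref{eq:lambda} converge locally uniformly for complex $K$ with $\operatorname{Re}\kappa>a/2$. So $\lambda(p)$ is a nonzero real analytic function of $K$ on $\{\Lambda>0\}$, and its zeros are isolated.
\end{proof}

\medskip\noindent\textbf{Case 1. A PRC with two harmonics.}
Let the coupling be sinusoidal, let $\sigma_1\sigma_2>0$, and let $\sigma_k=0$ for $k\ge3$. Then $G(x)=\sigma_2^2(1-\cos x)$, and the identities \eqref{eq:sum} and \eqref{eq:KS} involve the same averages. Define
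\begin{equation}\label{eq:mstar}
m_*=\frac12-\frac{\sigma_2^2}J .
\end{equation}
Since $J\ge\kappa>a/2>2\sigma_2^2$, we have $0<m_*<1/2$.

\smallskip\noindent\emph{Condition (i).} By \eqref{eq:two}, $\lambda(p)$ has the sign of $p-(1-m_*)$. So (i) holds if $Nm_*$ is not an integer. A two-block partition is stable exactly when both masses exceed $m_*$. A three-block partition is central exactly when all masses are below $m_*$.

\smallskip\noindent\emph{Condition (iii).} By \eqref{eq:sum}, $D_{AB}=-(\lambda_A+\lambda_B)/(2\sigma_2^2)$ for $A\ne B$. Substituting this into \eqref{eq:KS} gives
\begin{equation}\label{eq:closed}
(m_*-m_A)\lambda_A=-\frac{\sigma_2^2c_\mu}J-\frac12\sum_Bm_B\lambda_B .
\end{equation}
The right side does not depend on $A$. For a central partition, the three exponents therefore have the same sign. By \eqref{eq:sum}, this sign is negative.

\smallskip
Together with Remark~\ref{rem:sync}, this yields the following phase diagram.

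\begin{proposition}[\bit{Phase diagram for two harmonics}]\label{prop:two}
Let $H(x)=K\sin(x+\alpha)$, $\sigma_1\sigma_2>0$, and $\sigma_k=0$ for $k\ge3$. Start \eqref{eq:model} from any distinct phases.
\begin{enumerate}[nosep]
\item If $\kappa<\sigma_1^2/2+2\sigma_2^2$, the network synchronizes completely, almost surely.
\item If $\kappa>\sigma_1^2/2+2\sigma_2^2$ and $Nm_*\notin\mathbb Z$, the network converges almost surely either to two clusters with both masses greater than $m_*$, or to three clusters with all masses less than $m_*$. Every such partition is the limit with positive probability.
\end{enumerate}
In the second case, there are exactly two clusters if $J\le6\sigma_2^2$. If $J>6\sigma_2^2$ and $N$ is large, both two and three clusters occur with positive probability.
\end{proposition}

\begin{example}
Let $H(x)=-\kappa\sin x$, so that $J=\kappa$ and $c_\mu=\Lambda$. Then \eqref{eq:closed} determines the exponents of a central partition, and they do not depend on $\mu$. On the event of convergence to that partition, two members $i,j$ of a block $A$ almost surely satisfy
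\[
\lim_{t\to\infty}\frac{\log d_{ij}(t)}t=-\frac{2\sigma_2^2\Lambda}{\kappa(m_*-m_A)}\Big(2+\sum_B\frac{m_B}{m_*-m_B}\Big)^{-1}.
\]
Take $\sigma_1=\sigma_2=1$, and exclude the finitely many $\kappa>5/2$ with $Nm_*\in\mathbb Z$. There is one cluster for $\kappa<5/2$, there are two for $5/2<\kappa\le6$, and there are two or three for $\kappa>6$.
\end{example}

\medskip\noindent\textbf{Case 2. A PRC with a corner.}
Here $H$ need not be sinusoidal. Assume that
\begin{equation}\label{eq:concave}
G\in C^2(0,2\pi)\qquad\text{and}\qquad -G''>h\ \text{ on }(0,2\pi).
\end{equation}
Then $G$ grows linearly at $0$, which is the behavior produced by a corner of the PRC. By \eqref{eq:Dbound}, for $\xi_1<\xi_2<\xi_3\le\xi_1+2\pi$,
\begin{equation}\label{eq:triangle}
s(\xi_1,\xi_2)+s(\xi_2,\xi_3)-s(\xi_1,\xi_3)=\int_{\xi_1}^{\xi_2}\!\!\int_{\xi_2}^{\xi_3}\big(-G''(\eta-\xi)+\partial_\xi\partial_\eta\D\big)\,d\eta\,d\xi>0 .
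\end{equation}

\noindent\emph{Condition (ii).} Taking $\xi_3=\xi_1+2\pi$ shows that $s>0$ for distinct phases. So (ii) follows from \eqref{eq:sum}.

\smallskip\noindent\emph{Condition (iii).} For three blocks $A,B,B'$, the three sum rules give
\begin{equation}\label{eq:three}
\lambda_A=-\mu\big(s_{AB}+s_{AB'}-s_{BB'}\big),
\end{equation}
which is negative by \eqref{eq:triangle}. We have proved the following.

\begin{proposition}[\bit{PRCs with a corner}]\label{prop:corner}
Assume \eqref{eq:nondeg}, \eqref{eq:concave}, $\Lambda>0$, and condition (i) of Theorem~\ref{thm:main}. From any distinct initial phases, \eqref{eq:model} converges almost surely to exactly two or three clusters. No upper bound on $N$ or on the first harmonic of $H$ is required.
\end{proposition}

\begin{example}
A parabolic PRC, $V(\theta)\propto\theta(2\pi-\theta)$ on $[0,2\pi]$, has $\sigma_k=\sigma/k^2$ and $w(x)=\sigma^2x^2(2\pi-x)^2/48$. The product formula for the cosine gives
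\[
\frac a2-G(x)=\frac{\sigma^2\pi^4}{192}\prod_{n\ge1}\Big(1-\frac{(x-\pi)^2}{(2n+1)^2\pi^2}\Big)^{-2}.
\]
This is a power series in $(x-\pi)^2$ with positive coefficients. Hence
\[
-G''(x)\ge-G''(\pi)=\frac{\sigma^2\pi^2(\pi^2-8)}{384}>\frac{\sigma^2}{21},
\]
and \eqref{eq:concave} holds for every coupling function with $h\le\sigma^2/21$.
\end{example}

\medskip\noindent\textbf{Case 3. A general PRC.}
Let the coupling be sinusoidal, and let the PRC satisfy only the standing assumptions. By Lemma~\ref{lem:KS}, it remains to check (iii).

\smallskip\noindent\emph{Moderate coupling.} By \eqref{eq:Gbound} and \eqref{eq:two}, $\lambda(p)<0$ whenever $p<1/2+\rho/(4J)$. If $J<3\rho/2$, this covers all $p\le2/3$. Among three blocks, one has mass at least $1/3$. So no partition is central, and (iii) holds vacuously.

\smallskip\noindent\emph{Strong coupling.} A central partition $P=(A,B,B')$ has all masses below $1/2$, because $\lambda(p)<0$ for $p\le1/2$. On $\X_P$, put
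\[
g_A=G(\theta_B-\theta_A)+G(\theta_{B'}-\theta_A)-G(\theta_{B'}-\theta_B).
\]
We show that $g_A>0$ wherever $z=0$. If a cut gap were at least $\pi$, all phases would lie in a closed half circle, and $z=0$ would force a block to have mass $1/2$. So the three half-gaps $\varphi_1,\varphi_2,\varphi_3$ are the angles of an acute triangle, and
\[
\sum_j\cos^2\varphi_j=1-2\prod_j\cos\varphi_j<1 .
\]
Let $\varphi_1$ be the half-gap between $B$ and $B'$. It suffices to show, for every $k\ge2$, that
\begin{equation}\label{eq:acute}
U_k^2(\varphi_2)+U_k^2(\varphi_3)-U_k^2(\varphi_1)<k^2 .
\end{equation}
For even $k$, this follows from $|U_k(\varphi)|\le k|\cos\varphi|$. For odd $k$, we have $\sin^2k\varphi=1-\cos^2\varphi\;U_k^2(\pi/2-\varphi)$. Applying \eqref{eq:U} at $\pi/2-\varphi$ gives $U_k^2(\varphi)\ge1-(k^2-1)\cos^2\varphi$. Together with \eqref{eq:U}, this bounds the left side of \eqref{eq:acute} by $1+(k^2-1)\sum_j\cos^2\varphi_j<k^2$.

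By compactness, $g_A\ge c-C|z|^2$ on $\X_P$. There are finitely many partitions with all masses below $1/2$, so $c$ and $C$ can be chosen to depend only on $N$ and the PRC. By \eqref{eq:three} and \eqref{eq:Gbound}, each of the three exponents is at most $a/2$. Then \eqref{eq:KS} gives $\mu(|z|^2)\le a/\kappa$. Therefore
\[
\lambda_A=-\mu(g_A)\le-c+Ca/\kappa ,
\]
which is negative for large $\kappa$. This proves our last result.

\begin{proposition}[\bit{General PRCs}]\label{prop:any}
Let $H(x)=K\sin(x+\alpha)$, and assume \eqref{eq:nondeg} and $\kappa>a/2$. Exclude the countably many $K$ for which condition (i) of Theorem~\ref{thm:main} fails. Start \eqref{eq:model} from any distinct phases.
\begin{enumerate}[nosep]
\item If $K^2/\kappa<3\rho/2$, the network converges almost surely to exactly two clusters, for every $N$.
\item There is $\kappa_0$, depending only on $N$ and the PRC, such that for $\kappa>\kappa_0$ the network converges almost surely to exactly two or three clusters.
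\end{enumerate}
\end{proposition}

For $\sin\alpha=0$, the range in part 1 is $a/2<\kappa<3\rho/2$. It is nonempty when $\rho>a/3$.

\section{Conclusions}\label{sec:conc}

We have described what replaces synchrony when repulsion overcomes common noise in a population of identical phase oscillators. With sinusoidal coupling, any higher harmonic of the PRC makes the exponents of two coexisting clusters add up to a negative number. This forces the population to condense, whatever its size and however strong the repulsion. Under sign conditions on two and three weighted oscillators, the limit consists of exactly two or three clusters. For a PRC with two harmonics, we found the transitions and all possible cluster sizes explicitly.

Three questions remain open.
(1) Is every central partition stable, for every PRC satisfying \eqref{eq:nondeg} and every sinusoidal coupling? By Theorem~\ref{thm:main} and Lemma~\ref{lem:KS}, this statement about a two-dimensional diffusion would close the gap between the two parts of Proposition~\ref{prop:any}.
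(2) Does condensation persist when the higher harmonics of the coupling dominate those of the noise?
(3) Does the classification hold for all time in the unreduced oscillator equations, when $\epsilon$ is small?

\end{document}
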